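# Short proofs for chance constraints with skewed distributions and dependent rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the theorem of Liu, Peng and Lisser on the convergence of partial sampling for an individual chance constraint under a generalized hyperbolic distribution. The theorem assumes continuous functions, a compact decision set, i.i.d. samples and a constraint qualification. Once the Gaussian factor is fixed, the random constraint is a quadratic inequality in the square root of the mixing variable. This fact replaces the general limit theorems of the original proof and yields a dimension-free error bound. We also give short proofs of their convexity theorem for Gaussian mixtures (log-convex functions, nonnegative means and covariances, small risk level) and of their reformulation under mixtures of extreme dependence (nonnegative functions, risk level at most 1/2).

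**Keywords:** chance constraints, generalized hyperbolic distributions, partial sampling, log-convexity, comonotonicity.

## 1 Introduction

The object of this paper is the problem

$$
\text{(JP)}\qquad \min_{x\in X}\ g_0(x)\qquad \text{s.t.}\qquad \mathbb P\big((\boldsymbol c^k)^\top \boldsymbol g^k(x)\le\beta_k,\ k=1,\dots,K\big)\ge 1-\epsilon. \tag{1}
$$

The set $X\subset\mathbb R^n$ is compact, the rows $\boldsymbol c^k$ are random vectors, the maps $\boldsymbol g^k$ are deterministic and possibly nonlinear, and $0<\epsilon\le 1/2$. For $K=1$ we drop the row index, write $\boldsymbol g=(g_1,\dots,g_I)^\top$, and call the problem (IC).

Constraints of this type go back to Charnes and Cooper [2]. Hu et al. [6] treated individual constraints under Gaussian mixtures, for which Dey et al. [4] later built mixed-binary approximations. Nguyen et al. [11] considered games under normal mean-variance mixtures. Zhang and Lisser [18] proved eventual convexity for separable constraints under generalized hyperbolic (GH) distributions.

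Liu, Peng and Lisser [8] studied (JP) with skewed distributions and dependent rows. For (IC) under a GH distribution, they adapted the partial sampling method of Cheng et al. [3] by sampling only the scalar mixing variable. Their Theorem 3.1 states that this approximation is asymptotically exact, under continuity and a constraint qualification. It justifies the central method of [8], and we take it as the main theorem of that paper.

The proof in [8] conditions on the mixing variable and then appeals to three general results of Shapiro et al. [17]: a uniform law of large numbers (Theorem 7.48), a law of large numbers for random lower semicontinuous functions (Theorem 7.51), and a consistency theorem for estimated constraints (Theorem 5.5). Pagnoncelli et al. [12] used the same kind of theory for ordinary sample average approximation. We know of no other proof of the theorem.

We condition on the other factor. When the Gaussian vector is fixed, the values of the mixing variable that satisfy the constraint form an interval or the complement of one. The approximation error at every decision is therefore at most the largest error of the samples on an interval. The resulting proof needs only Fubini's theorem, Fatou's lemma, compactness and the strong law of large numbers for coin tosses.

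Controlling a chance constraint by a discrepancy between measures is an established idea; see Römisch and Schultz [16] and Henrion and Römisch [5]. Römisch [15] surveys this theory and its relation to weak convergence. Our estimate is also a relative of Koksma's inequality [7, Chapter 2]. The contribution here is the observation that intervals on the line suffice for this problem, in every dimension, together with the proof that follows from it.

For completeness we also reprove the other principal results of [8], namely its Theorems 2.2, 2.3, 4.4 and 4.5. Those proofs are streamlined uses of standard tools, and we claim no new idea in them. No result of [8] is assumed.

Section 2 deals with finite Gaussian mixtures. Section 3 proves the main theorem, and uses only Proposition 2.1 from Section 2. Section 4 treats dependent rows, and Section 5 concludes.

## 2 Individual chance constraints: finite Gaussian mixtures

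Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use the conventions $\Phi^{-1}(0)=-\infty$, $\Phi^{-1}(1)=+\infty$ and $0\cdot(\pm\infty)=0$.

**Assumption 2.1.** *The law of $\boldsymbol c$ is $\sum_{m=1}^M\pi_mN(\boldsymbol\mu_m,\Gamma_m)$, where $\pi_m\ge0$, $\sum_m\pi_m=1$, and each $\Gamma_m$ is positive definite.*

Put $s_m(x)=\sqrt{\boldsymbol g(x)^\top\Gamma_m\boldsymbol g(x)}$. The following reformulation appears in [6] and [8].

**Proposition 2.1.** *Under Assumption 2.1, $x$ satisfies the chance constraint of (IC) if and only if there is $z\in[0,1]^M$ with*

$$
\Phi^{-1}(z_m)s_m(x)+\boldsymbol\mu_m^\top\boldsymbol g(x)\le\beta,\qquad m=1,\dots,M, \tag{2}
$$

$$
\sum_{m=1}^M\pi_mz_m\ge1-\epsilon. \tag{3}
$$

*Proof.* If $\boldsymbol g(x)=0$, both conditions mean $\beta\ge0$. Otherwise $s_m(x)>0$, and (2) reads $z_m\le\Phi\big((\beta-\boldsymbol\mu_m^\top\boldsymbol g(x))/s_m(x)\big)$. The right side is the probability of $\boldsymbol c^\top\boldsymbol g(x)\le\beta$ under the $m$th component. Averaging with the weights $\pi_m$ proves sufficiency, and taking $z_m$ equal to this probability proves necessity. □

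**Theorem 2.1** ([8, Theorem 2.2]). *Under Assumption 2.1, let $X$ and $g_0$ be convex, and let $g_1,\dots,g_I$ be positive and log-convex. Suppose that all entries of $\boldsymbol\mu_m$ and $\Gamma_m$ are nonnegative and that $\epsilon\le(1-\Phi(1))\min_m\pi_m$. Then minimizing $g_0(x)$ over $(x,z)\in X\times[0,1]^M$ subject to (2)–(3) is a convex problem.*

*Proof.* By (3), $\pi_m(1-z_m)\le\epsilon$, so $z_m\ge\Phi(1)$. Since $s_m>0$, (2) excludes $z_m=1$.

With $u=\Phi^{-1}(z)$, the derivative of $\log\Phi^{-1}(z)$ is $1/(u\phi(u))$. It is nondecreasing for $u\ge1$, because $(u\phi(u))'=(1-u^2)\phi(u)$. Hence $\Phi^{-1}$ is log-convex on $[\Phi(1),1)$.

Log-convexity is preserved by products and positive powers. It is also preserved by sums with positive coefficients [1, Section 3.5.2], by Hölder's inequality $\sum_ja_j^\theta b_j^{1-\theta}\le(\sum_ja_j)^\theta(\sum_jb_j)^{1-\theta}$. The left side of (2) is built from the $g_i(x)$ and $\Phi^{-1}(z_m)$ by these operations. It is therefore log-convex, hence convex, on $X\times[\Phi(1),1)$. The remaining constraints are linear. □

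Theorem 2.3 of [8] assumes instead that $\log X$ is convex, $g_0(e^t)$ is convex and each $g_i(e^t)$ is log-convex. It is Theorem 2.1 in the variable $t=\log x$.

## 3 Individual chance constraints: generalized hyperbolic distributions

### 3.1 The distribution and its approximation

A GH vector has the representation [10, Section 3.2]

$$
\boldsymbol c=\mu+W\gamma+\sqrt W\,Z,
$$

where $Z\sim N(0,\Sigma)$, $\Sigma$ is positive definite, and $W$ is independent of $Z$. The law $\nu$ of $W$ is generalized inverse Gaussian; in particular, it has a positive density on $(0,\infty)$.

Given $w_1,\dots,w_M>0$, let $\nu_M=\frac1M\sum_m\delta_{w_m}$, and define

$$
q(x)=\mathbb P\big(\boldsymbol c^\top\boldsymbol g(x)\le\beta\big),\qquad
q_M(x)=\frac1M\sum_{m=1}^M\mathbb P_Z\big((\mu+w_m\gamma+\sqrt{w_m}Z)^\top\boldsymbol g(x)\le\beta\big).
$$

The approximation proposed in [8] minimizes $g_0$ over $X$ subject to (2)–(3), with $\pi_m=1/M$, $\boldsymbol\mu_m=\mu+w_m\gamma$ and $\Gamma_m=w_m\Sigma$. By Proposition 2.1, the feasible decisions of the true and approximate problems are

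$$
S=\{x\in X:q(x)\ge1-\epsilon\},\qquad S_M=\{x\in X:q_M(x)\ge1-\epsilon\}.
$$

Write $v,v_M$ for the optimal values and $S^*,S_M^*$ for the sets of optimal solutions.

### 3.2 Two lemmas on intervals

Let

$$
\Delta_M=\sup\{|\nu_M(J)-\nu(J)|:\ J\subset(0,\infty)\text{ an interval}\}.
$$

Intervals may be empty or unbounded.

**Lemma 3.1.** *For all $w_1,\dots,w_M>0$ and all $x$, we have $|q_M(x)-q(x)|\le\Delta_M$.*

*Proof.* For $z\in\mathbb R^I$, put

$$
A_z=\{w>0:\ (\mu+w\gamma+\sqrt w\,z)^\top\boldsymbol g(x)\le\beta\}.
$$

The defining inequality has degree at most two in $\sqrt w$. So $A_z$ or its complement in $(0,\infty)$ is an interval. As $\nu$ and $\nu_M$ both have mass one, $|\nu_M(A_z)-\nu(A_z)|\le\Delta_M$. By Fubini's theorem,

$$
q_M(x)-q(x)=\mathbb E_Z\big[\nu_M(A_Z)-\nu(A_Z)\big],
$$

and the claim follows. □

The second lemma is the classical Glivenko–Cantelli theorem, with its usual proof.

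**Lemma 3.2.** *If $w_1,w_2,\dots$ are i.i.d. with law $\nu$, then $\Delta_M\to0$ with probability one (w.p.1).*

*Proof.* Cut $(0,\infty)$ into intervals $J_1,\dots,J_r$ of $\nu$-mass $1/r$. Any interval lies between two unions of these cells that differ by at most two cells. Hence

$$
\Delta_M\le\frac2r+\sum_{j=1}^r|\nu_M(J_j)-\nu(J_j)|.
$$

The sum tends to zero w.p.1 by the strong law of large numbers, and the integer $r$ is arbitrary. □

### 3.3 Convergence of the approximation

Let $e(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$, with $e(\emptyset,B)=0$. The Hausdorff distance is $\max\{e(A,B),e(B,A)\}$. The constraint qualification of [8] is the following condition on a point $x$.

**CQ($x$).** *W.p.1 there are points $x_M\in S_M$, for all large $M$, with $x_M\to x$.*

The statement in [8] specifies neither the point $x$ nor the distance between feasible sets. The theorem below covers both the one-sided and the Hausdorff distance. Example 3.1 shows that its requirements on $x$ cannot be dropped.

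**Theorem 3.1** ([8, Theorem 3.1]). *Let $X$ be compact, let $g_0,\dots,g_I$ be continuous, let $S\ne\emptyset$, and let $w_1,w_2,\dots$ be i.i.d. with law $\nu$. The following hold w.p.1.*

*a) $e(S_M,S)\to0$ and $\liminf v_M\ge v$.*

*b) If CQ($x^*$) holds for some $x^*\in S^*$, then $v_M\to v$ and $e(S_M^*,S^*)\to0$.*

*c) If CQ($x$) holds for every $x\in S$, then $S_M\to S$ in Hausdorff distance.*

*Proof.* By Lemma 3.2, we may fix a sample sequence with $\Delta_M\to0$. Suppose that $M_j\to\infty$, $x_j\in S_{M_j}$ and $x_j\to\bar x$. Whenever $\boldsymbol c^\top\boldsymbol g(\bar x)>\beta$, continuity gives $\boldsymbol c^\top\boldsymbol g(x_j)>\beta$ for all large $j$. Fatou's lemma and Lemma 3.1 thus yield

$$
1-q(\bar x)\le\liminf_j\big(1-q(x_j)\big)\le\lim_j(\epsilon+\Delta_{M_j})=\epsilon.
$$

Since $X$ is compact, we have shown:

$$
\text{every sequence }x_j\in S_{M_j}\text{ with }M_j\to\infty\text{ has a subsequence converging to a point of }S. \tag{4}
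$$

a) If either assertion failed, there would be $\eta>0$ and points $x_j\in S_{M_j}$, with $M_j\to\infty$, such that $\operatorname{dist}(x_j,S)\ge\eta$ for all $j$ or $g_0(x_j)\le v-\eta$ for all $j$. Both contradict (4).

b) The points given by CQ($x^*$) satisfy $v_M\le g_0(x_M)\to v$, so $v_M\to v$ by a). If $x_j\in S_{M_j}^*$, the limit in (4) has objective value $\lim v_{M_j}=v$ and so lies in $S^*$. This gives $e(S_M^*,S^*)\to0$ as in a).

c) For each integer $r$, choose a finite $1/r$-net $N_r\subset S$ of the bounded set $S$. Then

$$
e(S,S_M)\le\frac1r+\max_{x\in N_r}\operatorname{dist}(x,S_M).
$$

Applying CQ at the countably many points of $\bigcup_rN_r$ gives $e(S,S_M)\to0$ w.p.1. Combine this with a). □

**Remark 3.1.** The hypothesis $S\ne\emptyset$ adds nothing to those of [8], since by (4) the limit point in the constraint qualification is feasible. The proof does not need $q$ to be continuous. Indeed, $q$ can jump when $\beta=0$ and $\boldsymbol g(x)=0$.

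**Example 3.1.** Take $X=\{0,1\}$, $I=1$, $g_1(x)=x$, $\mu=\gamma=0$, $\Sigma=1$ and $\epsilon<1/2$. Let $\beta>0$ be the $(1-\epsilon)$-quantile of $c$. Then $S=\{0,1\}$ and $0\in S_M$ for every $M$, so CQ(0) holds. The number $q_M(1)$ is an average of the bounded, nonconstant i.i.d. variables $\Phi(\beta/\sqrt{w_m})$, whose mean is $1-\epsilon$. By the central limit theorem, $\mathbb P(S_M=\{0\})\to1/2$.

For $g_0(x)=-x$, this shows that CQ at a nonoptimal point does not give convergence of values. For $g_0(x)=x$, it shows that CQ at an optimal point does not give Hausdorff convergence.

### 3.4 Error bounds for a finite sample

Lemma 3.1 also gives quantitative information that is absent from [8]. Let $F$ and $F_M$ be the distribution functions of $\nu$ and $\nu_M$. Let $S_M(\eta)=\{x\in X:q_M(x)\ge1-\eta\}$. For this subsection only, we use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [9]: for i.i.d. samples and $t>0$,

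$$
\mathbb P\big(\|F_M-F\|_\infty>t\big)\le2e^{-2Mt^2}.
$$

**Corollary 3.1.** *For any $X$, $\boldsymbol g$ and $\delta>0$, the inclusions*

$$
S_M(\epsilon-\delta)\subset S\subset S_M(\epsilon+\delta)
$$

*hold with probability at least $1-2e^{-M\delta^2/2}$ for i.i.d. samples from $\nu$. They hold deterministically, with $\delta=1/M$, for the nodes $w_m=F^{-1}\big((m-\frac12)/M\big)$.*

*Proof.* By Lemma 3.1, the inclusions hold whenever $\Delta_M\le\delta$. The mass of an interval is a difference of two values or one-sided limits of the distribution function, so $\Delta_M\le2\|F_M-F\|_\infty$. For i.i.d. samples, apply the inequality above with $t=\delta/2$. For the given nodes, $MF_M(w)$ is an integer nearest to $MF(w)$, so $\|F_M-F\|_\infty\le1/(2M)$. □

## 4 Joint chance constraints: dependent rows

A pair of real random variables is *comonotonic* if it lies almost surely in a set $C\subset\mathbb R^2$ such that $(a-b)(a'-b')\ge0$ for all $(a,a'),(b,b')\in C$. It is *countermonotonic* if the same holds with the inequality reversed. Following [8], two rows are *group-comonotonic* if every nonnegative linear combination of the entries of one is comonotonic with every such combination of the other. *Group-countermonotonic* rows are defined likewise.

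Let $K\ge2$, and let $\{B_s,B_s^c\}$, $s=1,\dots,L$, list the partitions of $\{1,\dots,K\}$ into two nonempty sets. The dependence model of [8, Assumptions 4.2 and 4.3] is as follows.

**Assumption 4.1.** *The joint law of the rows is a convex combination $\sum_{s=0}^L\lambda_s\mathbb P_s$ of laws with the same row marginals. Under $\mathbb P_0$, any two rows are group-comonotonic. Under $\mathbb P_s$, $s\ge1$, two rows are group-comonotonic if they lie in the same part of $\{B_s,B_s^c\}$, and group-countermonotonic otherwise.*

**Theorem 4.1** ([8, Theorems 4.4 and 4.5]). *Under Assumption 4.1, let $\epsilon\le1/2$ and let all entries of all $\boldsymbol g^k(x)$ be nonnegative. Put $p_k=\mathbb P((\boldsymbol c^k)^\top\boldsymbol g^k(x)\le\beta_k)$. Then $x$ satisfies the joint constraint in (1) if and only if there are real numbers $y_k,z^0,z_s^1,z_s^2$ such that*

$$
\begin{aligned}
&\lambda_0z^0+\sum_{s=1}^L\lambda_s(z_s^1+z_s^2-1)\ge1-\epsilon,\\
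&p_k\ge y_k\ge z^0,\qquad k=1,\dots,K,\\
&y_k\ge z_s^1\ \ (k\in B_s),\qquad y_k\ge z_s^2\ \ (k\in B_s^c),\qquad s=1,\dots,L.
\end{aligned} \tag{5}
$$

*The equivalence persists if these numbers are restricted to $[1-\epsilon,1]$.*

*Proof.* Let $E_k=\{(\boldsymbol c^k)^\top\boldsymbol g^k(x)\le\beta_k\}$, which has probability $p_k$ under every $\mathbb P_s$. We use two standard properties of extreme dependence (see [14]).

For group-comonotonic rows $k,l$, one of $E_k\setminus E_l$ and $E_l\setminus E_k$ is null. Otherwise one outcome from each would give two points of $C$ violating the definition. So the less probable event is contained in the other, up to a null set.

For group-countermonotonic rows, one of $E_k\cap E_l$ and $E_k^c\cap E_l^c$ is null for the same reason. Their probabilities differ by $p_k+p_l-1$, so $E_k\cap E_l$ has probability $[p_k+p_l-1]_+$.

Under each component, the intersection over a comonotonic group thus reduces to its least probable event. Consequently,

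$$
\mathbb P\Big(\bigcap_kE_k\Big)=\lambda_0\min_kp_k+\sum_{s=1}^L\lambda_s\Big[\min_{k\in B_s}p_k+\min_{k\in B_s^c}p_k-1\Big]_+. \tag{6}
$$

Any solution of (5) makes (6) at least $1-\epsilon$. Conversely, if the joint constraint holds, then every $p_k\ge1-\epsilon\ge1/2$, so the positive parts in (6) can be removed. Taking $y_k=p_k$, and taking $z^0,z_s^1,z_s^2$ to be the corresponding minima, solves (5) within $[1-\epsilon,1]$. □

For $K=2$, setting $z_1^1=y_1$ and $z_1^2=y_2$ gives the form in [8, Theorem 4.4]. The proof needs no continuity of the marginals. For related notions of comonotonicity between vectors, see [13].

## 5 Conclusion

For continuous functions on a compact set, and under the stated constraint qualification, the convergence of partial sampling for GH distributions reduces to the convergence of an empirical distribution on intervals. The reduction consists of fixing the Gaussian factor and solving a quadratic inequality. It also bounds the error in the constraint probability, independently of the dimension, by $1/M$ when $M$ midpoint quantiles replace the random samples. Under their respective hypotheses, the convexity and dependence theorems of [8] follow from Hölder's inequality and from the nesting of comonotonic events.
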